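# THE SHARP COMPLEXITY OF ENTERING A CONVEX SET BY REPEATED NORMAL PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** The subgradient method of Hu, Sim and Yang follows each projection by a perturbation along an inward normal, which must be chosen to point into the relative interior of the domain. We ask what happens if one takes the normal supplied by the projection itself and repeats the step $z\mapsto P_C(z)+\alpha(P_C(z)-z)$, $0<\alpha\le1$, with exact projections. Let the closed convex set $C\subseteq\mathbb R^n$ contain a ball whose center lies within $\kappa$ radii of the starting point. For $\kappa^2>n$, we prove that the worst-case number of steps needed to enter $C$ is, within absolute constant factors,
$$n+\frac n\beta\log\Big(1+\frac{\beta\kappa}{\sqrt n}\Big),\qquad \beta=\log\frac1\alpha .$$
In this range it has order $n\log(1+\kappa^2/n)$ for $\alpha=1/2$, has order $\sqrt n\,\kappa$ for the Motzkin–Schoenberg reflection process ($\alpha=1$), and equals $n$ for $\alpha\le1/(4\kappa^2)$. For $1<\kappa^2\le n$ it equals $\lceil\kappa^2\rceil-1$. Almost every starting point leads to an interior point. As an application, we construct the perturbation vector for an arbitrary closed convex domain from projections onto its normal cone.

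**Keywords** Projection; Over-relaxation; Reflection process; Finite termination; Gradient sampling technique.

**Mathematics Subject Classification** 90C25; 65K05; 52A20.

## 1 Introduction

Projection is the standard way to keep the iterates of a subgradient method feasible, but it sends every infeasible point to the boundary. This is an obstacle for the gradient sampling technique of Burke et al. [5], which evaluates gradients throughout a neighborhood of the iterate.

Hu et al. [10] overcome the obstacle by a perturbation step. They show that at every point of a closed convex domain some inward normal leads into the relative interior, and they move the projected point along such a normal. Their existence proof is a separation argument, and they calculate the normal for polyhedra and for sets defined by convex quadratic inequalities. Yet the projection of $z$ onto a set $C$ already supplies one inward normal, namely $P_C(z)-z$. Near a sharp corner, a step along it may leave $C$ again. One can then project and perturb once more, and it is natural to ask how many repetitions are needed.

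Agmon [1] and Motzkin and Schoenberg [14] study over-relaxed projections onto the individual half-spaces of a linear system, and Goffin [9] relates the finite termination of that method to the geometry of the system. The closest predecessor of our work is the last part of [14]. There it is proved that repeated reflection in the nearest point of a compact convex set with nonempty interior terminates. That result is qualitative and concerns full reflections.

For special sets a single step suffices. Bauschke and Kruk [2] use this property of obtuse cones, and Fält and Giselsson [8] establish it near a $C^2$ boundary point. Dao and Phan [6] make a related property, injectability, a hypothesis of their rate estimates.

Polyak [16], Bauschke et al. [3] and Kolobov et al. [11, 12] obtain finite convergence for general convex sets by overshooting the projection by a prescribed length. These lengths must have a divergent sum or, under further assumptions, decay more slowly than every geometric sequence. Steps of a fixed length also underlie Novikoff's quadratic bound for the perceptron [15], and the optimal separating hyperplane method of Luner and Grimmer [13]. These results do not apply to our step, whose overshoot is proportional to the distance from the set and decays geometrically when $\alpha<1$.

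In this paper, we determine the worst-case number of repetitions up to absolute constants, simultaneously in the dimension $n$, the weight $\alpha\in(0,1]$ and the condition number $\kappa$. Here $\kappa$ bounds the distance from the starting point to the center of a ball contained in $C$, measured in radii of that ball. Projections are assumed exact. For $\kappa^2>n$, Theorem 4.1 gives the following values.

| Weight | Worst-case number of steps |
|---|---|
| $\alpha=1$ (reflection) | $\Theta(\sqrt n\,\kappa)$ |
| $\alpha=e^{-\beta}<1$ | $\Theta\big(n+\frac n\beta\log(1+\beta\kappa/\sqrt n)\big)$ |
| $\alpha=1/2$ | $\Theta\big(n\log(1+\kappa^2/n)\big)$ |
| $\alpha\le1/(4\kappa^2)$ | exactly $n$ |

For $1<\kappa^2\le n$ the value is exactly $\lceil\kappa^2\rceil-1$, whatever the weight. Thus, in fixed dimension, shortening the reflection by any constant factor changes the dependence on $\kappa$ from linear to logarithmic. To our knowledge, no sharp dimension-dependent bound was previously available, even for the reflection process.

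The upper bounds rest on the fact that each earlier projection is itself a point of $C$, and so constrains all later steps. Comparison with earlier iterates is a device from the last-iterate analysis of subgradient methods [17, 18], where sharp dependence on the dimension was recently obtained by Beretta et al. [4]. We combine it with a quantitative form of Radon's partition argument.

Section 2 fixes the notation and describes the method. Section 3 proves the upper bounds, and Section 4 constructs polyhedra that match them. Section 5 applies the results to the algorithm of [10].

## 2 The repeated perturbation method

We work in $\mathbb R^n$ with the Euclidean norm, and $B(c,r)$ is the closed ball with center $c$ and radius $r$. For a nonempty closed convex set $C$, we write $P_C$ for the projection and $N_C(x)$ for the normal cone. Its interior, relative interior, relative boundary and affine hull are $\operatorname{int}C$, $\operatorname{ri}C$, $\operatorname{rbd}C$ and $\operatorname{aff}C$. We put $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. Logarithms are natural.

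Given a domain $X$ and a projected point $\bar x=P_X(z)$, the perturbation step of [10] selects
$$y\in\{\bar x-N_X(\bar x)\}\cap\operatorname{ri}X\cap B(\bar x,1)\tag{2.1}$$
and moves to $(1-\alpha)\bar x+\alpha y$. The point $y=\bar x+(\bar x-z)$ always lies in the first set of (2.1). Using it regardless of the other two conditions leads to the following method.

**Repeated perturbation method (RPM).**

**Step 1.** (Initialization) Take $z_0\in\mathbb R^n$ and put $k=0$.

**Step 2.** (Projection) Compute $p_k=P_C(z_k)$. If $p_k=z_k$, put $T=k$ and stop.

**Step 3.** (Perturbation) Choose a weight $\alpha_k\in(0,1]$ and put
$$z_{k+1}=p_k+\alpha_k(p_k-z_k).\tag{2.2}$$
Increase $k$ by one and return to Step 2.

We put $T=+\infty$ if the method never stops. Our standing assumption is the following.

**(A)** The set $C$ is closed and convex, $B(c,r)\subseteq C$ with $r>0$, and $\|z_0-c\|\le R:=\kappa r$, where $\kappa>1$.

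Let $\mathcal T(n,\kappa,\alpha)$ be the supremum of $T$ over all pairs $(C,z_0)$ in $\mathbb R^n$ that satisfy (A), when $\alpha_k\equiv\alpha$. With $\beta=\log(1/\alpha)$, define
$$\varphi_\alpha(t):=\int_0^t\frac{ds}{1+\beta s}=\begin{cases}\beta^{-1}\log(1+\beta t),&\alpha<1,\\ t,&\alpha=1.\end{cases}$$
This function is increasing and concave, and
$$\frac t{1+\beta t}\le\varphi_\alpha(t)\le t,\qquad \varphi_\alpha^{-1}(x)=\int_0^xe^{\beta s}\,ds.\tag{2.3}$$

**Remark 2.1.** *The method does not use $c$, $r$ or $\kappa$. If $z_0\in\operatorname{aff}C$, all iterates stay in $\operatorname{aff}C$. Our results therefore apply to sets with empty interior, with balls and interiors taken in the affine hull.*

**Remark 2.2.** *The range $(0,1]$ is the natural one. The weight $0$ takes an infeasible point to the boundary. With a constant weight $\alpha>1$, the iterates diverge for $C=[-1,1]$ and large $z_0$.*

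## 3 Termination analysis

We begin with two lemmas. For the first, fix a finite integer $J$ with $1\le J\le T$. For $0\le j<J$, put
$$a_j=z_j-p_j,\qquad d_j=\|a_j\|>0,\qquad b_j=\alpha_jd_j,\qquad y_j=p_j-z_J,$$
$$\ell_j=\sum_{k=j}^{J-1}b_k,\qquad L_j=\ell_j+\ell_{j+1},$$
where $\ell_J=0$. Let $w=z_J-c$.

**Lemma 3.1.** *Let* (A) *hold, and let all weights lie in $(0,\alpha]$, where $\alpha\le1$. Then $\|z_{k+1}-x\|\le\|z_k-x\|$ for $x\in C$ and $k<J$. Moreover, for $0\le i,j<J$,*
$$b_0\le\alpha R,\qquad b_{j+1}\le\alpha b_j\ \ (j+1<J),\qquad \ell_{j+1}\le\alpha\ell_j,\tag{3.1}$$
$$\langle y_i,y_j\rangle\le b_j^2,\tag{3.2}$$
$$\langle y_j,w\rangle+b_j^2\ge rL_j,\tag{3.3}$$
$$\|w\|^2\le R^2-4r\ell_0.\tag{3.4}$$

*Proof.* We have $d_0\le R$ and $d_{j+1}\le\|z_{j+1}-p_j\|=b_j$, which give (3.1).

For $x\in C$, put $\phi_k(x)=\langle a_k,p_k-x\rangle\ge0$. Since $c+ra_k/d_k\in C$, we have $\phi_k(c)\ge rd_k$. Expanding squares gives
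$$\begin{aligned}\|z_k-x\|^2&=\|p_k-x\|^2+2\phi_k(x)+d_k^2,\\ \|z_{k+1}-x\|^2&=\|p_k-x\|^2-2\alpha_k\phi_k(x)+b_k^2.\end{aligned}\tag{3.5}$$
As $b_k\le d_k$, it follows that
$$\|z_{k+1}-x\|^2\le\|z_k-x\|^2-2(1+\alpha_k)\phi_k(x).\tag{3.6}$$
This proves the first assertion. Summing (3.6) at $x=c$ proves (3.4).

Now add the second identity of (3.5) for $k=j$ to the inequalities (3.6) for $j<k<J$. We obtain
$$\|z_J-x\|^2\le\|p_j-x\|^2+b_j^2-2E_j(x),$$
where
$$E_j(x):=\alpha_j\phi_j(x)+\sum_{j<k<J}(1+\alpha_k)\phi_k(x)\ge0.$$
Taking $x=p_j$ shows that $\|y_j\|\le b_j$. Since $\|p_j-x\|^2-\|z_J-x\|^2=\|y_j\|^2+2\langle y_j,z_J-x\rangle$, we conclude that
$$0\le E_j(x)\le\langle y_j,z_J-x\rangle+b_j^2,\qquad\forall x\in C.$$
The choice $x=p_i$ gives (3.2). The choice $x=c$ gives (3.3), because $E_j(c)\ge r(b_j+2\ell_{j+1})=rL_j$. ■

The second lemma is where the dimension enters. It says that many vectors in a half-space must have large positive inner products in total.

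**Lemma 3.2.** *Let $u_1,\dots,u_q\in\mathbb R^d$ with $q>d$. Suppose that $\langle u_i,e\rangle\ge\rho>0$ for all $i$ and some unit vector $e$. Then*
$$\sum_{i<l}\langle u_i,u_l\rangle^+\ge\frac{\rho^2(q-d)^2}4.$$

*Proof.* Let $\xi$ be a vertex of the nonempty polytope $\{\xi\in[-1,1]^q:\sum_i\xi_iu_i=0\}$. The polytope involves only $d$ equations, so at least $q-d$ coordinates of $\xi$ equal $\pm1$. Put $u=\sum_i\xi_i^+u_i=\sum_i\xi_i^-u_i$. Then
$$2\|u\|\ge2\langle u,e\rangle\ge\rho\sum_i|\xi_i|\ge\rho(q-d).$$
On the other hand, $\xi^+$ and $\xi^-$ have disjoint supports, so
$$\|u\|^2=\sum_{i,l}\xi_i^+\xi_l^-\langle u_i,u_l\rangle\le\sum_{i<l}\langle u_i,u_l\rangle^+.$$
The two estimates prove the lemma. ■

We now prove the main upper bound. The weights may be chosen adaptively.

**Theorem 3.1.** *Let* (A) *hold, and let all weights lie in $(0,\alpha]$, where $\alpha\le1$. Then, for every integer $g\ge0$,*
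$$T\le4n(g+1)+16\,\alpha^{g/2}\sqrt n\,\kappa.\tag{3.7}$$
*In particular,*
$$T\le8n+24n\,\varphi_\alpha(\kappa/\sqrt n).\tag{3.8}$$

*Proof.* Put $d=n+1$ and $q=2d$. Suppose that $T\ge J:=q(m+g)$ for some integer $m\ge1$. We shall bound $m$ by applying Lemma 3.2 to $q$ well-chosen iterates.

For $1\le i\le q$, let $t_i=(i-1)(m+g)$ and $I_i=\{t_i,\dots,t_i+m-1\}$. These blocks have length $m$ and are separated by gaps of length $g$. Put $\Delta_j=\sqrt{\ell_j}-\sqrt{\ell_{j+1}}\ge0$, and let $j(i)$ minimize $\Delta_j$ over $I_i$. For $i<q$, telescoping gives
$$\sum_{l>i}\Delta_{j(l)}\le\frac1m\sum_{j=t_{i+1}}^{J-1}\Delta_j=\frac{\sqrt{\ell_{t_{i+1}}}}m.$$
Since $t_{i+1}\ge j(i)+1+g$, (3.1) yields $\ell_{t_{i+1}}\le\alpha^g\ell_{j(i)+1}\le\alpha^gL_{j(i)}/2$. Also
$$b_j^2=\Delta_j^2\big(\sqrt{\ell_j}+\sqrt{\ell_{j+1}}\big)^2\le2L_j\Delta_j^2.$$
Consequently,
$$\sum_{l>i}\frac{b_{j(l)}^2}{L_{j(i)}L_{j(l)}}\le\frac2{L_{j(i)}}\Big(\sum_{l>i}\Delta_{j(l)}\Big)^2\le\frac{\alpha^g}{m^2}.\tag{3.9}$$

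Define vectors in $\mathbb R^{n+1}$ by
$$u_i=\frac1{L_{j(i)}}\Big(y_{j(i)},\ \frac{b_{j(i)}^2}R\Big),\qquad\tilde w=(w,R).$$
By (3.3) and (3.4), $\langle u_i,\tilde w\rangle\ge r$ and $\|\tilde w\|\le\sqrt2R$. Hence Lemma 3.2 applies with $\rho=1/(\sqrt2\kappa)$. For $i<l$, (3.2) and $b_{j(i)}\le R$ give
$$\langle u_i,u_l\rangle\le\frac{2b_{j(l)}^2}{L_{j(i)}L_{j(l)}}.$$
Lemma 3.2 and (3.9) now show that
$$\frac{d^2}{8\kappa^2}\le\frac{2q\alpha^g}{m^2},\qquad\text{that is,}\qquad m\le m_0:=\kappa\sqrt{32\alpha^g/d}.$$
The supposition therefore fails for $m=\lfloor m_0\rfloor+1$, and
$$T<2d(m_0+1+g)=2d(g+1)+8\sqrt{2d}\,\alpha^{g/2}\kappa.$$
Since $d\le2n$, this proves (3.7).

Finally, put $t=\kappa/\sqrt n$ and $g=\lceil2\varphi_\alpha(t)\rceil$. Then $\alpha^{g/2}\le e^{-\beta\varphi_\alpha(t)}=1/(1+\beta t)$. By (2.3), $\alpha^{g/2}\sqrt n\,\kappa\le n\varphi_\alpha(t)$, and (3.8) follows from (3.7). ■

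When the dimension is large or the weights are small, Lemma 3.1 gives bounds that will turn out to be exact.

**Theorem 3.2.** *Let* (A) *hold.*

(i) *For all weights in $(0,1]$, we have $T<\kappa^2$.*

(ii) *If all weights are at most $1/(4\kappa^2)$, then $T\le n$.*

*Proof.* Fix a finite $J$ with $1\le J\le T$.

(i) Let $\Lambda_{-1}=0$, $\Lambda_j=1/b_j$ and $\lambda_j=\Lambda_j-\Lambda_{j-1}$. By (3.1), $\lambda_j\ge0$. For $S=\sum_j\lambda_jy_j$, (3.2) gives
$$\|S\|^2\le\sum_{i,j}\lambda_i\lambda_jb_{\max\{i,j\}}^2=\sum_j(\Lambda_j^2-\Lambda_{j-1}^2)b_j^2\le J.$$
We also have $\sum_j\lambda_jL_j\ge\sum_j\lambda_j\ell_j=\sum_k\Lambda_kb_k=J$ and $\sum_j\lambda_jb_j^2\le\ell_0$. By (3.4), $\|w\|\le R-2\ell_0/\kappa$. Multiplying (3.3) by $\lambda_j$ and summing, we obtain
$$rJ\le\sqrt J\,(R-2\ell_0/\kappa)+\ell_0.$$
If $\sqrt J\ge\kappa$, the right side is less than $\sqrt JR$, which forces $\sqrt J<\kappa$. This contradiction shows that $J<\kappa^2$.

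(ii) Take $\alpha=1/(4\kappa^2)$ in Lemma 3.1. Then $b_j\le\alpha R<r/4$, so (3.3) gives $\langle y_j,w\rangle>3rb_j/4$. Thus $w\ne0$, and $e=w/\|w\|$ satisfies $\langle y_j,e\rangle>3b_j/(4\kappa)$. For $i<j$,
$$\langle y_i,y_j\rangle\le b_j^2\le\alpha b_ib_j<\langle y_i,e\rangle\langle y_j,e\rangle.$$
Hence the projections of $y_0,\dots,y_{J-1}$ onto $e^\perp$ have pairwise negative inner products. A Euclidean space of dimension $n-1$ contains at most $n$ such vectors, so $J\le n$. ■

The final point $z_T$ may lie on the boundary of $C$. This happens only for exceptional starting points.

**Theorem 3.3.** *Let $C\subseteq\mathbb R^n$ be closed and convex with nonempty interior, and let the weights in $(0,1]$ be fixed in advance. Then $z_T\in\operatorname{int}C$ for almost every $z_0$.*

*Proof.* For $t\in\mathbb R$, define the Lipschitz map $\Psi_t(z)=P_C(z)+t(z-P_C(z))$. For $t>0$ we have $P_C\circ\Psi_t=P_C$, and hence $\Psi_s\circ\Psi_t=\Psi_{st}$ for all real $s$. In particular, $\Psi_t$ has the Lipschitz inverse $\Psi_{1/t}$ when $t>0$.

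By Rademacher's theorem, $P_C$ is differentiable almost everywhere. At each point $z$ of differentiability, $\det D\Psi_t(z)$ is a polynomial in $t$ that equals $1$ at $t=1$. By Fubini's theorem, there is $t_0<0$ such that $\det D\Psi_{t_0}\ne0$ almost everywhere.

Let $E$ be a Borel null set. The area formula [7, Chapter 3] gives
$$\int_{\Psi_{t_0}^{-1}(E)}|\det D\Psi_{t_0}(z)|\,dz=\int_E\#\Psi_{t_0}^{-1}(y)\,dy=0,$$
so $\Psi_{t_0}^{-1}(E)$ is null. For any $t<0$, we have $\Psi_t=\Psi_{t_0}\circ\Psi_{t/t_0}$. Therefore $\Psi_t^{-1}(E)=\Psi_{t_0/t}(\Psi_{t_0}^{-1}(E))$ is a Lipschitz image of a null set, and is null.

Now $z_{k+1}=\Psi_{-\alpha_k}(z_k)$, and the boundary of $C$ is null. Hence, for almost every $z_0$, no iterate lies on the boundary. Since $T$ is finite by Theorem 3.1, the result follows. ■

## 4 Worst-case behavior for two families of polyhedra

We now show that the bounds of Section 3 are sharp.

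**Theorem 4.1.** *Let $n\ge1$, $\kappa>1$ and $0<\alpha\le1$.*

(i) *If $\kappa^2>n$, then*
$$\frac n{13}\Big(1+\varphi_\alpha\big(\kappa/\sqrt n\big)\Big)\le\mathcal T(n,\kappa,\alpha)\le24n\Big(1+\varphi_\alpha\big(\kappa/\sqrt n\big)\Big).$$

(ii) *If $\kappa^2>n$ and $\alpha\le1/(4\kappa^2)$, then $\mathcal T(n,\kappa,\alpha)=n$.*

(iii) *If $\kappa^2\le n$, then $\mathcal T(n,\kappa,\alpha)=\lceil\kappa^2\rceil-1$.*

The upper bounds are Theorems 3.1 and 3.2. For the lower bounds, we mostly verify (A) by finding a vector $e$ with
$$C+B(e,1)\subseteq C.\tag{4.1}$$
This says that the recession cone of $C$ contains $B(e,1)$. It implies $B(x+te,t)\subseteq C$ for $x\in C$ and $t>0$. Letting $t\to\infty$, we see that (A) holds for every $z_0$ and every $\kappa>\|e\|$.

### 4.1 Simplicial cones

The first family is difficult for every choice of weights.

**Lemma 4.1.** *Let $m$ be an integer with $1\le m\le n$ and $m<\kappa^2$. There are a polyhedral cone $C\subseteq\mathbb R^n$ and a point $z_0$ satisfying* (A) *such that $T\ge m$ for all weights in $(0,1]$.*

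*Proof.* For small $\epsilon>0$, the $m\times m$ matrix $G=((-\epsilon)^{|i-j|})$ is positive definite. Choose unit vectors $h_0,\dots,h_{m-1}$ with Gram matrix $G$, and put
$$C=\{x:\langle h_i,x\rangle\ge0,\ 0\le i<m\},\qquad z_0=-h_0.$$
The vector $e$ in the span of the $h_i$ with $\langle h_i,e\rangle=1$ for all $i$ satisfies (4.1). Its squared norm is the sum of the entries of $G^{-1}$, which tends to $m$ as $\epsilon\to0$. So (A) holds for small $\epsilon$.

Define $d_0=1$, $b_k=\alpha_kd_k$ and $d_{k+1}=\epsilon b_k$. For $k<m$, put
$$\bar p_k=\sum_{j<k}b_j(h_j+\epsilon h_{j+1}).$$
The inner product $\langle h_i,h_j+\epsilon h_{j+1}\rangle$ equals $0$ for $i>j$, and equals $(1-\epsilon^2)(-\epsilon)^{j-i}$ for $i\le j$. Thus $\langle h_i,\bar p_k\rangle=0$ for $i\ge k$. For $i<k$, $\langle h_i,\bar p_k\rangle$ is an alternating sum whose terms decrease in modulus and whose first term is positive. Hence $\bar p_k\in C$ and $-h_k\in N_C(\bar p_k)$.

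We claim that $z_k=\bar p_k-d_kh_k$ for $k<m$. This holds for $k=0$. If it holds for $k$, then $z_k\notin C$ and $p_k=\bar p_k$. For $k+1<m$, it follows that
$$z_{k+1}=\bar p_k+b_kh_k=\bar p_{k+1}-d_{k+1}h_{k+1}.$$
The claim follows by induction, and so $T\ge m$. ■

Taking $m=\min\{n,\lceil\kappa^2\rceil-1\}$ proves parts (ii) and (iii) of Theorem 4.1.

### 4.2 Chains of planar wedges

Fix a constant weight $\alpha$. A *block of length $T$ and size $\sigma$* is a polyhedron $C$ together with a point $z_0\notin C$ such that

(a) the RPM stops after exactly $T$ steps, at an interior point of $C$;

(b) (4.1) holds for some $e$ with $\|e\|=\sigma$.

We first construct planar blocks, and then show that blocks can be made to run one after another.

**Lemma 4.2.** *For all but countably many $\theta\in(0,\pi/4)$, there is a block in $\mathbb R^2$ of size $1/\sin\theta$ and length at least $\varphi_\alpha(\cot2\theta)$.*

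*Proof.* Let $h_k=(\sin\theta,(-1)^k\cos\theta)$ and $\gamma=\cos2\theta$, so that $\langle h_k,h_{k+1}\rangle=-\gamma$. Put
$$C=\{x:\langle h_0,x\rangle\ge0,\ \langle h_1,x\rangle\ge0\},\qquad z_0=-h_0.$$
Then (4.1) holds with $e=(1/\sin\theta,0)$. Define $d_0=1$, $s_0=0$ and
$$d_{k+1}=\alpha\gamma d_k-s_k,\qquad s_{k+1}=\alpha(1-\gamma^2)d_k+\gamma s_k.\tag{4.2}$$
We claim that, as long as $d_0,\dots,d_k>0$,
$$z_k=p_k-d_kh_k,\qquad\langle h_k,p_k\rangle=0,\qquad\langle h_{k+1},p_k\rangle=s_k\ge0.$$
This holds for $k=0$. If it holds for $k$, then $z_{k+1}=p_k+\alpha d_kh_k$ satisfies
$$\langle h_k,z_{k+1}\rangle=\alpha d_k>0,\qquad\langle h_{k+1},z_{k+1}\rangle=-d_{k+1}.$$
When $d_{k+1}>0$, the point $z_{k+1}+d_{k+1}h_{k+1}$ is orthogonal to $h_{k+1}$, and its inner product with $h_{k+2}=h_k$ is $\alpha d_k-\gamma d_{k+1}=s_{k+1}\ge0$. It is therefore $p_{k+1}$, which proves the claim.

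So $T$ is the first index with $d_T\le0$, and $z_T\in\operatorname{int}C$ unless $d_T=0$. Each $d_k$ is a polynomial in $\gamma$ that equals $\alpha^k$ at $\gamma=1$. Thus (a) holds for all but countably many $\theta$.

It remains to estimate $T$, which is finite by Theorem 3.1. For $j<T$, (4.2) gives $d_j\le(\alpha\gamma)^j$, and hence
$$s_j=\alpha(1-\gamma^2)\sum_{i<j}\gamma^{j-1-i}d_i\le(1-\gamma^2)\gamma^{j-1}\sum_{i=1}^j\alpha^i.$$
Put $A=\sum_{l=1}^{T-1}\alpha^{-l}\ge T-1$. The last estimate shows that $s_j/(\alpha\gamma)^{j+1}\le A\tan^22\theta$ for $1\le j<T$. Therefore
$$0\ge\frac{d_T}{(\alpha\gamma)^T}=1-\sum_{j=1}^{T-1}\frac{s_j}{(\alpha\gamma)^{j+1}}\ge1-A^2\tan^22\theta.$$
We conclude that $\cot2\theta\le A\le\int_0^Te^{\beta s}\,ds=\varphi_\alpha^{-1}(T)$. ■

In a Cartesian product, two blocks would run simultaneously. A slight tilt makes them run consecutively.

**Lemma 4.3.** *For $i=1,2$, suppose that $\mathbb R^{n_i}$ contains a block of length $T_i$ and size $\sigma_i$. Then $\mathbb R^{n_1+n_2}$ contains blocks of length $T_1+T_2$ whose sizes are arbitrarily close to $\sqrt{\sigma_1^2+\sigma_2^2}$.*

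*Proof.* Let $C_i$ and $e_i$ belong to the $i$-th block, and put $\hat e_i=e_i/\sigma_i$. Denote the iterates and projections by $z_k,p_k$ in the first block and by $z'_k,p'_k$ in the second. Translate the blocks so that $z_{T_1}=0$ and $z'_0=0$.

For $k<T_1$, the normal $a_k=z_k-p_k$ satisfies $\langle a_k,e_1\rangle\le-\|a_k\|<0$ by (4.1). Since
$$p_k=p_k-z_{T_1}=\alpha a_k+(1+\alpha)\sum_{k<j<T_1}a_j,$$
we have $\langle p_k,e_1\rangle<0$.

Regard $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$ as orthogonal complements in $\mathbb R^{n_1+n_2}$, and let $\Pi$ be the projection onto $\mathbb R^{n_1}$. Fix $\epsilon\in(0,\pi/2)$. Let $Q:\mathbb R^{n_2}\to\mathbb R^{n_1+n_2}$ be the linear isometry that fixes the vectors orthogonal to $\hat e_2$ and satisfies
$$Q\hat e_2=(\cos\epsilon)\hat e_2-(\sin\epsilon)\hat e_1.$$
Its adjoint satisfies $Q^*x=-(\sin\epsilon)\langle x,\hat e_1\rangle\hat e_2$ for $x\in\mathbb R^{n_1}$. In particular, each $Q^*p_k$ with $k<T_1$ is a positive multiple of $e_2$. For $\eta>0$, define
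$$D_1=\{x:\Pi x\in C_1\},\qquad D_2=\{x:Q^*x\in\eta C_2\},\qquad C=D_1\cap D_2.$$

By (4.1), $te_2\in C_2$ for all large $t$. Hence, for small $\eta$, all $p_k$ with $k<T_1$ lie in $D_2$. Since $0\in\operatorname{int}D_1$, we may also assume that the finitely many points $\eta Qp'_k$ and $\eta Qz'_{T_2}$ lie in $\operatorname{int}D_1$.

For $k<T_1$, the projection of $z_k$ onto $D_1$ is $p_k$. It lies in $C$, so it is also the projection onto $C$. Likewise, for $k<T_2$, the projection of $\eta Qz'_k$ onto $D_2$ is $\eta Qp'_k\in C$. The RPM for $C$ therefore generates
$$z_0,\ \dots,\ z_{T_1}=0=\eta Qz'_0,\ \dots,\ \eta Qz'_{T_2}.$$
The last point lies in $\operatorname{int}C$, and all the others lie outside $C$.

Finally, put
$$e=e_1+\frac{\sigma_2+\sigma_1\sin\epsilon}{\cos\epsilon}\,\hat e_2.$$
Then $\Pi e=e_1$ and $Q^*e=e_2$. As $\Pi$ and $Q^*$ are nonexpansive, (4.1) holds for $C$ and $e$. Moreover, $\|e\|^2\to\sigma_1^2+\sigma_2^2$ as $\epsilon\to0$. ■

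*Proof of the lower bound in Theorem 4.1* (i). Put $t=\kappa/\sqrt n>1$ and $\mathcal T=\mathcal T(n,\kappa,\alpha)$. Lemma 4.1 gives $\mathcal T\ge n$. It therefore suffices to show that $\mathcal T\ge n\varphi_\alpha(t)/12$. This is clear when $t<2$, so assume that $t\ge2$.

(a) $n\ge2$. Choose $\theta$ as in Lemma 4.2 with $t<1/\sin\theta<\sqrt2\,t$. Then $\cos2\theta>1/2$ and $\sin2\theta<2/t$, so $\cot2\theta>t/4$. Use Lemma 4.3 to combine $m=\lfloor n/2\rfloor\ge n/3$ copies of this block, and take the product with a line if $n$ is odd. Since $m/\sin^2\theta<nt^2=\kappa^2$, the resulting size can be made less than $\kappa$. By concavity,
$$\mathcal T\ge m\,\varphi_\alpha(t/4)\ge\frac n{12}\varphi_\alpha(t).$$

(b) $n=1$. Take $C=[-1,1]$ and $z_0=\kappa$. Until the method stops, the distances to $C$ satisfy $d_0=\kappa-1$ and $d_{k+1}=(\alpha d_k-2)^+$. Hence $\kappa-1\le2\sum_{l=1}^T\alpha^{-l}$, and
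$$\frac\kappa2\le\sum_{l=0}^T\alpha^{-l}\le\varphi_\alpha^{-1}(T+1).$$
It follows that $2T\ge T+1\ge\varphi_\alpha(\kappa)/2$, which is more than required. ■

**Remark 4.1.** *By Lemma 3.1, all iterates and projections lie in $B(c,R)$. Intersecting the examples with a cube that contains this ball changes nothing. Theorem 4.1 thus remains valid for compact sets, the setting of* [14].

## 5 Applications to the gradient sampling method

Let $X$ be a closed convex domain of positive dimension, and let $V$ be the subspace parallel to $\operatorname{aff}X$. Fix $\alpha\in(0,1]$. The RPM can be used either to calculate the perturbation vector (2.1) or to dispense with it.

### 5.1 The perturbation vector for a general domain

If $\bar x\in\operatorname{ri}X$, then $y=\bar x$ satisfies (2.1). At other points, the following result gives a constructive form of [10, Lemma 3.3].

**Theorem 5.1.** *Let $\bar x\in\operatorname{rbd}X$. Suppose that $c\in X$, $r>0$, $B(c,r)\cap\operatorname{aff}X\subseteq X$ and $\kappa>\|\bar x-c\|/r$. Put $\mathcal N=N_X(\bar x)\cap V$ and $W=\operatorname{span}\mathcal N$. For almost every $z_0\in-\mathcal N$, with respect to Lebesgue measure on $W$, the iteration*
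$$z_{k+1}=z_k-(1+\alpha)P_{\mathcal N}(z_k)\tag{5.1}$$
*becomes stationary after $T\le\mathcal T(\dim W,\kappa,\alpha)$ steps, and $y=\bar x+tz_T$ satisfies* (2.1) *for all sufficiently small $t>0$.*

*Proof.* Let $C$ be the polar cone of $\mathcal N$ in $W$. Moreau's decomposition gives $P_C(z)=z-P_{\mathcal N}(z)$ for $z\in W$. Thus (5.1) is the RPM for $C$, and its iterates remain in $-\mathcal N$.

The orthogonal projection of $B(c-\bar x,r)\cap V$ onto $W$ is a ball of radius $r$ contained in $C$. Its center has norm at most $\|c-\bar x\|$. Large dilations of this ball verify (A), which gives the bound on $T$. By Theorem 3.3, for almost every $z_0$, the point $z_T$ is interior to $C$ in $W$.

The polar cone of $\mathcal N$ in $V$ is $C+(V\cap W^\perp)$, and it is the closure of $\operatorname{cone}(X-\bar x)$. Hence $z_T$ is interior in $V$ to $\operatorname{cone}(X-\bar x)$. Choose a simplex in this cone that contains $z_T$ in its interior. For small $t>0$, multiplication by $t$ takes all its vertices into $X-\bar x$. Therefore $\bar x+tz_T\in\operatorname{ri}X$. The other two conditions in (2.1) hold because $z_T\in-\mathcal N$ and $t$ is small. ■

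### 5.2 A method that uses only projections onto the domain

Let $f$ be a proper closed convex function with domain $X$. As in [10], we assume that its set $X_*$ of minimizers is nonempty and that its relative gradients $\nabla_Xf$, that is, its gradients along $\operatorname{aff}X$, have norm at most $M$. Then $f$ is $M$-Lipschitz on $X$. Let $f_*$ be its minimum, and let the stepsizes $v_k>0$ satisfy
$$\sum_kv_k=+\infty,\qquad\Sigma:=\sum_kv_k^2<+\infty.$$

Starting from $x_0\in\operatorname{ri}X$, iteration $k$ proceeds as follows. All choices are assumed measurable.

**Step 1.** (Sampling) Choose $0<\delta_k\le\min\{v_k,\operatorname{dist}(x_k,\operatorname{rbd}X)\}$. Draw $\mu_{k1},\dots,\mu_{ks}$ independently and uniformly from $B(0,1)\cap V$. Let $g_k$ be a convex combination of the vectors $\nabla_Xf(x_k+\delta_k\mu_{ki})$.

**Step 2.** (Repeated perturbation) Draw a further independent point $\mu_{k0}$ from the same distribution. Run the RPM for $X$ with weight $\alpha$ from
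$$\zeta_k=x_k-v_kg_k+v_k^2\mu_{k0},$$
and let $x_{k+1}$ be its final point.

**Theorem 5.2.** *Under the assumptions of this subsection, fix $x_*\in X_*$ and $r>0$ with $B(x_0,r)\cap\operatorname{aff}X\subseteq X$. Put*
$$D^2=e^\Sigma\big(\|x_0-x_*\|^2+(M+2)^2\Sigma\big),\qquad\kappa=1+2D/r.$$
*With probability 1, the method is well defined, all $x_k$ lie in $\operatorname{ri}X$, and $x_k$ converges to a point of $X_*$. Moreover, each iteration uses at most $1+\mathcal T(\dim V,\kappa,\alpha)$ projections.*

*Proof.* Suppose that $x_k\in\operatorname{ri}X$. A convex function is relatively differentiable almost everywhere on its domain, so $g_k$ exists almost surely. Given $x_k$ and $g_k$, the point $\zeta_k$ has a density on $\operatorname{aff}X$. By Theorem 3.3, $x_{k+1}\in\operatorname{ri}X$ almost surely. By induction, the method is well defined with probability 1.

Let $x\in X_*$. Convexity and the Lipschitz property give $\langle g_k,x_k-x\rangle\ge f(x_k)-f_*-2M\delta_k$. Since $\delta_k\le v_k$,
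$$\|x_k-v_kg_k-x\|^2\le\|x_k-x\|^2-2v_k(f(x_k)-f_*)+(M^2+4M)v_k^2.$$
Use Lemma 3.1 and the inequality $(a+\epsilon)^2\le(1+\epsilon)(a^2+\epsilon)$ with $\epsilon=v_k^2$. We obtain
$$\begin{aligned}\|x_{k+1}-x\|^2&\le\|\zeta_k-x\|^2\\&\le(1+v_k^2)\big(\|x_k-x\|^2+(M+2)^2v_k^2\big)-2v_k(f(x_k)-f_*).\end{aligned}\tag{5.2}$$
For $x=x_*$, induction gives $\|\zeta_k-x_*\|\le D$. Thus $\|\zeta_k-x_0\|\le2D$, and (A) holds in $\operatorname{aff}X$ with $c=x_0$. This proves the bound on the number of projections.

Since $\Sigma<+\infty$, (5.2) also shows that $\|x_k-x\|$ converges for every $x\in X_*$, and that $\sum_kv_k(f(x_k)-f_*)<+\infty$. Hence $\liminf_kf(x_k)=f_*$, and $\{x_k\}$ has a cluster point in $X_*$. Taking this point for $x$ shows that the whole sequence converges to it. ■

**Remark 5.1.** *The weight in Theorem 5.2 is constant, whereas the convergence theorems of* [10] *assume square-summable weights. Our bounds count exact projections, each of which may be a substantial convex program. We give no lower bound on the distance from the final point to the boundary, and we have not determined the best constants in Theorem 4.1* (i).
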